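# Globally Optimizing a Fixed Number of Gaussian Process Scale Hyperparameters with Polylogarithmically Many Likelihood Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a Gaussian process means maximizing a nonconvex log-marginal likelihood. Preconditioned iterative methods lower the cost of one evaluation of this function, but they do not say how many evaluations it takes to find the global maximum. Here, we bound that number for every dataset. Consider $n$ observations and an RBF, Matérn or rational quadratic kernel with $p$ hyperparameters, either isotropic or with one lengthscale per coordinate. Suppose that lengthscales, output scale and noise range between $n^{-O(1)}$ and $n^{O(1)}$, and that the labels and $1/\varepsilon$ are polynomially bounded. We prove that $(p+\log n)^{O(p)}$ nonadaptive evaluations suffice to reach the global maximum up to additive error $\varepsilon$. For isotropic kernels this is polylogarithmic in $n$ and independent of the input dimension. The proof uses preconditioning to show that kernel matrices remain invertible for complex hyperparameters. We also give matching lower bounds for the RBF kernel with one lengthscale per coordinate. For fixed $p$, $(\log n)^{\Omega(p)}$ approximate evaluations are necessary. Under the exponential time hypothesis, polynomial-time global optimization is possible exactly up to $p=O(\log n/\log\log n)$.

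## 1 Introduction

The hyperparameters of a Gaussian process (GP) are usually chosen by maximizing the log-marginal likelihood [1]. The cost of doing so is the cost of one evaluation times the number of evaluations.

Much is known about the first factor. Krylov methods and stochastic trace estimation reduce an evaluation to matrix-vector products [2, 3]. Wenger et al. [4] showed that a preconditioner lowers both the bias and the variance of the resulting estimates.

Little is known about the second factor. The likelihood can have several local maxima [1, Section 5.4], so practitioners restart a local optimizer and obtain no guarantee, even with exact gradients. Grid search with a Lipschitz bound does give a guarantee, but for $p$ hyperparameters it uses $n^{\Theta(p)}$ evaluations.

**Contribution** We show that for a fixed number of scale hyperparameters, nonconvexity costs only a polylogarithmic factor. The statements below assume that all scales, their inverses, the labels and $1/\varepsilon$ are polynomially bounded in $n$. They assume nothing about the kernel spectrum or about how the data were generated.

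- For RBF, Matérn and rational quadratic kernels, isotropic or with one lengthscale per coordinate, $(p+\log n)^{O(p)}$ evaluations give an $\varepsilon$-global maximizer (Theorem 2). The theorem also covers sums and products of kernels.
- The reason is that the determinant has no zeros in a complex neighborhood of the real hyperparameters. Its width is inverse polynomial in $p+\log n$, whatever the inputs (Theorem 1).
- As consequences, we obtain a global guarantee for the estimator of [4] and, for inputs of polynomial spread, a quasi-polynomial algorithm that competes with all radial kernels valid in every dimension (Corollaries 2 and 3).
- For the RBF kernel, the exponent $O(p)$ is optimal. This holds unconditionally for approximate evaluations at fixed $p$, and for running time under the exponential time hypothesis (Theorems 3 and 4).

All proofs are in the supplementary material.

## 2 Background

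Let $x_1,\dots,x_n\in\mathbb R^d$ be inputs with labels $y\in\mathbb R^n$. Unmarked norms are Euclidean or spectral norms. The letters $c,C$ denote positive constants that may change between occurrences.

**Gaussian Processes** For a kernel $k_\theta$ and noise variance $\sigma^2$, put $K_\theta=k_\theta(X,X)+\sigma^2I$. The log-marginal likelihood is

$$L(\theta)=-\tfrac12\left(y^\top K_\theta^{-1}y+\log\det K_\theta+n\log 2\pi\right).\tag{1}$$

**Kernels** A *Gaussian scale mixture* is a function $\psi(t)=\mathbb E[e^{-St/2}]$, where $S\ge0$ is a random variable. These are exactly the continuous profiles with $\psi(0)=1$ for which $\psi(\|x-x'\|^2)$ is a kernel in every dimension [5]. The RBF kernel has $S=1$. If $U$ is gamma distributed with shape and rate $\alpha$, then $S=U$ gives the rational quadratic kernel and $S=1/U$ gives the Matérn kernel of smoothness $\alpha$.

Given disjoint sets of coordinates $I_1,\dots,I_g$, a *base kernel* is

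$$\psi\Big(\sum_{j=1}^g e^{\theta_j}\|x_{I_j}-x'_{I_j}\|^2\Big).\tag{2}$$

Thus $e^{-\theta_j/2}$ is a lengthscale. A single set gives an isotropic kernel, and singletons give automatic relevance determination (ARD). The shape $\alpha$ may be fixed, or $\log\alpha$ may be a hyperparameter. In both cases $\alpha$ stays in a fixed compact subinterval of $(0,\infty)$, on which our constants may depend. Any fixed kernel with $k(x,x)\le1$ also counts as a base kernel.

We consider all models

$$k_\theta=\sum_a o_a^2\prod_b k_{ab},\tag{3}$$

where each $k_{ab}$ is a base kernel with its own hyperparameters. The vector $\theta\in\mathbb R^p$ collects these together with all $\log o_a^2$ and $\log\sigma^2$.

Our bounds involve one more integer $D$. A base kernel is charged $0$ if it is fixed, or if it is Matérn or rational quadratic with $g=1$. Otherwise it is charged $\sum_j|I_j|$. We let $D$ be the largest total charge of a product in (3), with one exception: if (3) is a single RBF base kernel times an output scale, we set $D=0$. In particular:

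- $D=0$ for the isotropic RBF, Matérn and rational quadratic kernels, in any dimension.
- $D\le p$ for all sums of products of ARD kernels.

**Hyperparameter Optimization** We are given $\varepsilon\in(0,1]$ and a box $\Theta\subset[-B,B]^p$ with $B\ge1$. A side of length zero freezes a hyperparameter. A point $\hat\theta\in\Theta$ is *$\varepsilon$-optimal* if $L(\hat\theta)\ge\max_\Theta L-\varepsilon$. This error is not divided by $n$. Put

$$\Lambda=B+\log\frac{n+\|y\|^2}{\varepsilon},\qquad A=p+D+\Lambda.\tag{4}$$

The problem has *polynomial range* if $\Lambda=O(\log n)$. When counting bit operations, we take the endpoints of $\Theta$ to be rationals with $O(\Lambda)$ bits.

**Preconditioning** For positive definite $P$ and $K$,

$$\log\det K=\log\det P+\operatorname{tr}\log(P^{-1/2}KP^{-1/2}).\tag{5}$$

Wenger et al. [4] estimate the last term with random vectors, and exploit that it is small when $P\approx K$. We will measure the error of a preconditioner in the norm

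$$\|Z\|_P=\|P^{-1/2}ZP^{-1/2}\|,\qquad Z\in\mathbb C^{n\times n}.$$

If $\|Z\|_P\le\frac12$, then $P+Z$ is invertible and $\|(P+Z)^{-1}\|\le2\|P^{-1}\|$. This does not require $Z$ to be Hermitian.

## 3 Global Hyperparameter Optimization via Preconditioning

Our strategy is to replace $L$ on all of $\Theta$ by a polynomial of low degree. The degree is governed by the distance from $\Theta$ to the complex zeros of $\det K_\theta$.

### 3.1 Complex Hyperparameters

The entries of $K_\theta$ are holomorphic wherever all $|\operatorname{Im}\theta_j|<\pi/2$. This alone is not enough. With $o^2=\sum_a o_a^2$, an entrywise perturbation bound guarantees invertibility only up to a distance of order $\sigma^2/(no^2)$, which leads to a degree polynomial in $n$. Preconditioning gives an exponentially better dependence on this ratio.

**Theorem 1** (Zero-Free Neighborhood)
*Consider a model (3), arbitrary inputs and a real $\theta$. Let $\lambda=1+\log\big(n(1+o^2/\sigma^2)\big)$. If $\zeta\in\mathbb C^p$ satisfies*

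$$\|\zeta\|_\infty\le\frac{c}{\lambda^3+p+D},$$

*then $K_{\theta+\zeta}$ is invertible, and*

$$\|K_{\theta+\zeta}^{-1}\|\le C\sqrt n\,\sigma^{-2},\qquad \|K_{\theta+\zeta}\|\le C(no^2+\sigma^2).$$

The proof uses two preconditioners. In the general case we show that $K_\theta$ itself preconditions $K_{\theta+\zeta}$, because changing a scale only reweights the random features of the kernel. For the isotropic RBF kernel that argument would depend on $d$. There we construct an approximate inverse column by column, from the data in a ball around each input. Its analysis counts no volumes, which removes the dimension.

The theorem is specific to scale and shape parameters. For the kernel $\cos(e^\theta(x-x'))$ with $\sigma=1$ and two inputs at distance $R$, the determinant is $4-\cos^2(Re^\theta)$. It has zeros within $O(1/R)$ of $\theta=0$.

### 3.2 Log-Marginal Likelihood

Let $N=\lceil CA^6\rceil$ for a sufficiently large constant $C$, and put $\Xi=1+\frac2\pi\log(N+1)$.

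**Theorem 2** (Global Optimization)
*Consider a model (3) and any dataset. Algorithm 1 evaluates $L$ at no more than*

$$(N+1)^p=(p+D+\Lambda)^{O(p)}$$

*points, and uses $(p+D+\Lambda)^{O(p)}$ further bit operations. If each evaluation has absolute error at most $\eta$, its output satisfies*

$$L(\hat\theta)\ge\max_\Theta L-\frac\varepsilon2-2\Xi^p\eta.\tag{6}$$

*In particular, $\hat\theta$ is $\varepsilon$-optimal if $\eta\le\varepsilon/(4\Xi^p)$.*

For the three standard isotropic kernels with fixed shape, $p=3$ and $D=0$. In the polynomial range the algorithm then uses $(\log n)^{O(1)}$ evaluations in any dimension. Each needs accuracy only of order $\varepsilon/(\log\log n)^3$, and no derivatives are required.

### 3.3 Algorithms

> **Algorithm 1: Global Hyperparameter Optimization**
>
> 1. Form the tensor grid with $N+1$ Chebyshev points on each nondegenerate side of $\Theta$.
> 2. Evaluate $L$ at every grid point.
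> 3. Compute the tensor-product interpolant $q$ of these values.
> 4. Return a point that maximizes $q$ on $\Theta$ up to $\varepsilon/4$, found by bisection with a decision procedure for polynomial inequalities.

Once $\Lambda$ is known, only step 2 touches the data, and its evaluations can run in parallel.

**Computational Complexity** Any method for evaluating the likelihood can be used in step 2. Exact linear algebra gives the following result.

**Corollary 1** (Fixed-Parameter Tractability)
*Assume polynomial range and $D\le p$. An $\varepsilon$-optimal point can be found with*

$$(p+\log n)^{O(p)}\,n^3\le p^{O(p)}\,n^{3+o(1)}$$

*arithmetic operations, logarithms and kernel evaluations. For the RBF kernel with rational data, the bit complexity is $(p+\log n)^{O(p)}$ times a polynomial in the input length. It is therefore polynomial whenever $p=O(\log n/\log\log n)$.*

Faster evaluators carry over directly. For example, half-integer Matérn likelihoods on the line take linear time after sorting [6]. In the polynomial range they can therefore be globally maximized in $n(\log n)^{O(1)}$ arithmetic operations.

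**Stochastic Evaluations** Because (6) tolerates errors, variance reduction at the grid points yields a statement about the global optimum.

**Corollary 2** (Global Guarantee for Preconditioned Trace Estimation)
*At each grid point fix a positive definite preconditioner $P_\theta$. Let $v$ be the largest value of $\|\log(P_\theta^{-1/2}K_\theta P_\theta^{-1/2})\|_F$ on the grid, and let $t=\log(2(N+1)^p/\delta)$ for $\delta\in(0,1)$. Estimate the trace in (5) with $\ell\ge Ct$ Rademacher vectors. Run the Krylov iterations until they contribute at most $\varepsilon/(4\Xi^p)$ to the error of each evaluation. Then, with probability at least $1-\delta$,*

$$L(\hat\theta)\ge\max_\Theta L-\varepsilon-C\,\Xi^p\,v\sqrt{t/\ell}.$$

The preconditioner need not depend continuously on $\theta$, so pivoted Cholesky factorizations are allowed.

**Learning the Radial Profile** The mild dependence on $p$ also makes an infinite-dimensional family accessible.

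**Corollary 3** (All Radial Kernels)
*Suppose that all nonzero squared distances between inputs lie in $[e^{-B},e^B]$. Let $L^*$ be the supremum of (1) over all kernels $o^2\psi(\|x-x'\|^2)$, where $\psi$ is any Gaussian scale mixture, $o^2\le e^B$ and $\sigma^2\in[e^{-B},e^B]$. With $(d+\Lambda)^{O(\Lambda^2)}$ likelihood evaluations and further bit operations, one can find a sum of $O(\Lambda^2)$ isotropic RBF kernels and a noise level whose log-marginal likelihood is at least $L^*-\varepsilon$.*

### 3.4 Related Work

Error bounds for preconditioned estimates of $L$ and its gradient at a given $\theta$ appear in [4], building on [2, 3, 7]. Stein et al. [8] bound the statistical efficiency of stochastic score equations. Lin et al. [9] and Saibaba and Ipsen [10] compare the optimizer of a sampled objective with the true one. These results do not bound the work needed to find a global optimizer of a multimodal likelihood. Schirru et al. [11] make repeated evaluations cheap when only the output scale and noise vary. We are not aware of an earlier worst-case bound for global lengthscale optimization whose number of evaluations is subpolynomial in $n$.

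Interpolation over hyperparameters is an established technique. Dong et al. [12] use a surrogate for the log-determinant, and Kressner et al. [13] give certified approximations of parametric covariance matrices. What is new here is a polylogarithmic degree bound for the likelihood itself, on all datasets.

Our proofs borrow several ideas. The passage from a zero-free region to a polynomial approximation of a logarithm follows Barvinok's method for partition functions [14]. Fornberg and Wright [15] use complex shape parameters for RBF interpolation. Avron et al. [16] analyze reweighted Fourier features in the norm $\|\cdot\|_P$. Proving decay of an inverse by exponential conjugation is due to Combes and Thomas [17]. Lower bounds of the form $p^{\Omega(p)}$ were developed for other problems by Lokshtanov et al. [18].

## 4 Lower Bounds

In this section we use the ARD RBF kernel, so $p=d+2$. We freeze $\sigma^2=1$ and an output scale $o^2\in[1/n,1]$, take labels in $\{\pm1\}$, and let $\theta_1,\dots,\theta_d$ range over $[-1,1]$. With $\varepsilon=1$, these instances have polynomial range. Write $u_k(\theta)=\exp(-e^{\theta_k}/2)$.

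The upper bound rests on likelihoods being close to polynomials. The lower bounds rest on the converse.

**Lemma 1** (Polynomials Are Likelihoods)
*Let $q(u)=\sum_\beta c_\beta u^\beta$ be a real polynomial in $d$ variables. Let $m\ge1$ be at least the number of its monomials plus $\sum_\beta|c_\beta|$. For every $o^2\in(0,\frac12]$ and $n\ge2m/o^2$, there is a dataset of size $n$ with*

$$\big|L(\theta)-nL_0-q(u(\theta))+q(0)\big|\le Cmo^2\qquad\text{for all }\theta\in[-1,1]^d,$$

*where $L_0$ depends only on $o^2$. For rational $q$ and $o^2$, the dataset can be computed in time polynomial in $n$, $d$ and their description length.*

**Theorem 3** (Number of Evaluations)
*For every $d\ge1$ there is $c_d>0$ such that the following holds for infinitely many $n$. Suppose that a randomized algorithm sees the data only through evaluations of $L$, each with adversarial error at most $\exp(-c_d(\log n)^{1/3})$. If it returns a $1$-optimal point with probability at least $2/3$ on every dataset, then it needs at least $c_d(\log n)^{d/3}$ evaluations in the worst case.*

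These evaluations are much more accurate than Theorem 2 requires. For fixed $p$, the number of approximate evaluations needed is therefore $(\log n)^{\Theta(p)}$.

The next result allows full access to the data. The exponential time hypothesis (ETH) [19] implies that 3-SAT on $v$ variables has no deterministic $2^{o(v)}$-time algorithm.

**Theorem 4** (Running Time)
*Assume ETH. No deterministic algorithm finds a $1$-optimal point in time $p^{o(p)}n^{O(1)}$. Moreover, let $f$ be nondecreasing, unbounded and computable in polynomial time. No deterministic polynomial-time algorithm finds a $1$-optimal point on all instances with*

$$p\le f(n)\frac{\log n}{\log\log n}.$$

Both statements match Corollary 1.

## 5 Conclusion

In the polynomial range and for a fixed number of hyperparameters, globally optimizing a standard GP model costs only a polylogarithmic factor more than evaluating its likelihood once. For the ARD RBF kernel, and assuming ETH, polynomial-time solvability ends at order $\log n/\log\log n$ hyperparameters.

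These are complexity results. We have not optimized the degree $N$, and Algorithm 1 as stated is not a practical replacement for a local optimizer. The analysis needs a positive lower bound on the noise, and it does not cover learned frequencies or rotations. Finding the sharp exponent, and an adaptive method that attains it, remains open.

---

# Supplementary Material

## S1 Mathematical Background

We use three published results.

**Chebyshev interpolation** [20, Theorems 8.2 and 15.2]. Let $f$ be holomorphic and bounded by $H$ inside the ellipse $\{(z+z^{-1})/2:|z|=\rho\}$, where $\rho>1$. Its interpolant at $N+1$ Chebyshev points has error at most $4H\rho^{-N}/(\rho-1)$ on $[-1,1]$. The interpolation operator has norm at most $\Xi=1+\frac2\pi\log(N+1)$ in the supremum norm.

**Polynomial inequalities** [21, Theorem 1.1]. Consider $m$ polynomial inequalities in $p$ real variables, of degree at most $g\ge2$ and with $b$-bit integer coefficients. Their feasibility can be decided in $b^{O(1)}(mg)^{O(p)}$ bit operations.

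**Trace estimation** [7, Lemma 2]. For $\ell\ge C\log(2/\delta)$ independent Rademacher vectors $z_i$, with probability at least $1-\delta$,

$$\Big|\frac1\ell\sum_i z_i^\top\Delta z_i-\operatorname{tr}\Delta\Big|\le C\|\Delta\|_F\sqrt{\frac{\log(2/\delta)}\ell}.$$

We also need an elementary perturbation bound. Suppose that $K,K'\succeq\sigma^2I$ differ by at most $h$ in each entry, so that $\|K-K'\|\le nh$. Differentiating (1) along the segment between them shows that their log-likelihoods differ by at most

$$\tfrac12nh\left(\|y\|^2\sigma^{-4}+n\sigma^{-2}\right).\tag{S1}$$

## S2 Complex Hyperparameters

This section proves Theorem 1. Put $s=\sigma^2/o^2$. By definition of $\lambda$, we have $\lambda\ge1$, $n\le e^\lambda$ and $n/s\le e^\lambda$.

**Lemma S1** (Reweighting)
*Let $F$ be a random Hermitian positive semidefinite matrix of order at most $n$, with diagonal entries at most $1$. Put $G=\mathbb EF$ and $P=G+sI$. On the same probability space, let $W$ be complex and $V\ge0$, with*

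$$|W|\le\tau V,\qquad \mathbb Ee^V\le e^b,\qquad \tau\le\frac1{40(\lambda+b+3)}.$$

*Then $\|\mathbb E[e^WF]-G\|_P\le\frac18$.*

*Proof.* Take complex vectors $u,v$ with $u^*Pu=v^*Pv=1$. We bound $\mathbb E\big[|e^W-1|\,|u^*Fv|\big]$ by splitting at $V_0=2(\lambda+b+3)$.

On $\{V\le V_0\}$ we have $|e^W-1|\le e^{1/20}-1<\frac1{16}$. Cauchy–Schwarz gives $\mathbb E|u^*Fv|\le(u^*Gu\cdot v^*Gv)^{1/2}\le1$. This event therefore contributes at most $\frac1{16}$.

On $\{V>V_0\}$ we have $|e^W-1|\le e^{V/2}\le e^{V-V_0/2}$. Also $|u^*Fv|\le n\|u\|\|v\|\le n/s\le e^\lambda$. This event contributes at most $e^{\lambda+b-V_0/2}=e^{-3}<\frac1{16}$. ∎

### S2.1 Sums and Products of Scale Mixtures

*Proof of Theorem 1, except for a single RBF kernel.* Assume $\|\zeta\|_\infty<\frac12$. For each base kernel we find $F$ and $W$ such that its matrix is $\mathbb EF$ at $\theta$ and $\mathbb E[e^WF]$ at $\theta+\zeta$.

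*Fixed kernels.* Let $F$ be the kernel matrix and $W=0$.

*Matérn or rational quadratic kernels with $g=1$.* Take

$$F_{ii'}=\exp\left(-\tfrac12U^{\pm1}e^{\theta_1}\|(x_i-x_{i'})_{I_1}\|^2\right).$$

Let $\zeta_1$ and $\zeta_\alpha$ be the perturbations of $\theta_1$ and $\log\alpha$. If they are real, their effect is to give $U$ the shape $\alpha'=\alpha e^{\zeta_\alpha}$ and the rate $\beta'=\alpha'e^{\mp\zeta_1}$. The logarithm of the density ratio is

$$W=\alpha'\log\beta'-\alpha\log\alpha-\log\frac{\Gamma(\alpha')}{\Gamma(\alpha)}+(\alpha'-\alpha)\log U-(\beta'-\alpha)U.\tag{S2}$$

For $\|\zeta\|_\infty<\frac12$, both $\alpha'$ and $\beta'$ have positive real part, so $\mathbb E[e^WF]$ is holomorphic in $\zeta$. The representation extends to complex $\zeta$ by the identity theorem. Moreover, $|W|\le C\|\zeta\|_\infty(1+U+|\log U|)$.

*Other kernels of the form (2).* For each coordinate $k\in I_j$, write $j(k)=j$ and draw an independent standard normal $\xi_k$. Take

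$$F_{ii'}=\exp\Big(\mathrm i\sqrt S\sum_k e^{\theta_{j(k)}/2}\xi_k(x_{ik}-x_{i'k})\Big),\qquad W=-\frac12\sum_k\Big(\zeta_{j(k)}+(e^{-\zeta_{j(k)}}-1)\xi_k^2\Big).$$

The representation follows from the Gaussian integral

$$\mathbb E\exp\left(-\tfrac z2-\tfrac12(e^{-z}-1)\xi^2+\mathrm it\xi\right)=\exp\left(-\tfrac12e^zt^2\right),\qquad |z|<\tfrac12.$$

Here $|W|\le\|\zeta\|_\infty\sum_k(1+\xi_k^2)$. If the shape also varies, add (S2) with $\beta'=\alpha'$ to $W$.

*Products and sums.* For a product in (3), take the entrywise product of independent matrices $F$. It is positive semidefinite by the Schur product theorem. Add up the corresponding variables $W$, together with the perturbation of $\log o_a^2$. For the sum, choose the summand $a$ with probability $o_a^2/o^2$.

This gives

$$K_\theta/o^2=\mathbb EF+sI=:P,\qquad K_{\theta+\zeta}/o^2=\mathbb E[e^WF]+se^{\zeta_\sigma}I,$$

where $\zeta_\sigma$ is the perturbation of $\log\sigma^2$. Summing over the random variables of the chosen product, put

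$$V=c_0\Big(1+\sum_\xi(1+\xi^2)+\sum_U(1+U+|\log U|)\Big).$$

Given $a$, this is a sum of at most $1+D+p$ independent terms. For a small constant $c_0$, each has exponential moment at most $e$. Hence $\mathbb Ee^V\le e^{1+D+p}$ and $|W|\le C\|\zeta\|_\infty V$.

If $\|\zeta\|_\infty\le c/(\lambda+p+D)$, Lemma S1 now gives

$$\|K_{\theta+\zeta}/o^2-P\|_P\le\tfrac18+|e^{\zeta_\sigma}-1|\le\tfrac12.$$

Thus $\|K_{\theta+\zeta}^{-1}\|\le2\sigma^{-2}$ and $\|K_{\theta+\zeta}\|\le2(no^2+\sigma^2)$. ∎

### S2.2 The RBF Kernel in Any Dimension

Absorb the real lengthscales into the inputs, and discard unused coordinates. Then $K_{\theta+\zeta}=o^2e^{\zeta_o}M$, where $\zeta_o$ is the perturbation of $\log o^2$ and

$$M_{ij}=\exp\left(-\tfrac12(x_i-x_j)^\top(I+E)(x_i-x_j)\right)+se^\omega\delta_{ij}.$$

Here $E$ is diagonal with entries $e^{\zeta_{j(k)}}-1$, and $\omega=\zeta_\sigma-\zeta_o$. Both $\|E\|$ and $|\omega|$ are at most $2\|\zeta\|_\infty$. Set

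$$\gamma=\frac1{280\sqrt\lambda},\qquad R=\frac{5\lambda}\gamma,\qquad T=7R^2+\lambda=O(\lambda^3).$$

For $\|\zeta\|_\infty\le c/\lambda^3$ we have

$$T\|E\|+|\omega|\le\tfrac18.\tag{S3}$$

**Lemma S2** (Decay of Local Inverses)
*Assume (S3). Fix an index $l$, let $J=\{j:\|x_j-x_l\|\le R\}$, and let $M_J$ be the corresponding principal submatrix of $M$. Then $M_J$ is invertible, $\|M_J^{-1}\|\le3/s$, and*

$$|(M_J^{-1})_{jl}|\le\frac3s\,e^{-\gamma\|x_j-x_l\|}\qquad(j\in J).$$

*Proof.* Translate so that $x_l=0$. All matrices in this proof are indexed by $J$. Put $G_{ij}=e^{-\|x_i-x_j\|^2/2}$ and $P=G+sI$.

*Step 1: exponential conjugation changes $G$ little.* Let $a\in\mathbb R^d$ with $\|a\|\in\{0,\gamma\}$, and put $\Omega=\operatorname{diag}(e^{a^\top x_i})$. We claim that

$$\|\Omega G\Omega^{-1}-G\|_P\le\tfrac18.\tag{S4}$$

This is trivial for $a=0$. Otherwise, draw $\xi\sim\mathcal N(0,I)$ and put $F_{ij}=e^{\mathrm i\xi^\top(x_i-x_j)}$ and $W=\gamma^2/2-\mathrm ia^\top\xi$. Then $\mathbb EF=G$ and $\mathbb E[e^WF]=\Omega G\Omega^{-1}$.

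With $V=\sqrt\lambda\,(1+|a^\top\xi|/\gamma)$, we have $|W|\le V/(280\lambda)$ and $\mathbb Ee^V\le2e^{\sqrt\lambda+\lambda/2}\le e^{3\lambda}$. Lemma S1 with $b=3\lambda$ gives (S4).

*Step 2: multiplication by the coordinates is bounded.* Let $X_k=\operatorname{diag}(x_{ik})_{i\in J}$. We claim that

$$\sum_{k=1}^dX_kPX_k\preceq TP.\tag{S5}$$

Expand $G=\sum_{t\ge0}G_t$ into the positive semidefinite matrices

$$(G_t)_{ij}=e^{-\|x_i\|^2/2}\,e^{-\|x_j\|^2/2}\,\frac{(x_i^\top x_j)^t}{t!}.$$

Then $\sum_kX_kGX_k=\sum_ttG_t$. The terms with $t\le T$ sum to at most $TG$. For the others, use $t\le e^{2t-T}$ to obtain

$$\operatorname{tr}\sum_{t>T}tG_t\le e^{-T}\sum_{i\in J}e^{(e^2-1)\|x_i\|^2}\le ne^{7R^2-T}\le s.$$

Hence $\sum_kX_kGX_k\preceq TG+sI$. Since $\sum_kX_k^2\preceq R^2I$ and $R^2+1\le T$, this proves (S5).

Now define the linear map $\Phi(Z)=\sum_kE_{kk}X_kZX_k$. It multiplies $Z_{ij}$ by $x_i^\top Ex_j$. For $u^*Pu=v^*Pv=1$, Cauchy–Schwarz and (S5) give

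$$|u^*\Phi(Z)v|\le\|E\|\,\|Z\|_P\sum_k\|P^{1/2}X_ku\|\,\|P^{1/2}X_kv\|\le T\|E\|\,\|Z\|_P.$$

By (S3), $\Phi$ has operator norm at most $\frac18$ with respect to $\|\cdot\|_P$. Its exponential multiplies $Z_{ij}$ by $e^{x_i^\top Ex_j}$ and satisfies

$$\|e^\Phi(Z)-Z\|_P\le(e^{1/8}-1)\|Z\|_P.\tag{S6}$$

*Step 3: factoring out a diagonal matrix.* Let $\Psi=\operatorname{diag}(e^{-x_i^\top Ex_i/2})$. Expanding the quadratic form in the definition of $M$ gives

$$\Omega M_J\Omega^{-1}=\Psi(P+Z)\Psi,\qquad Z=e^\Phi(\Omega G\Omega^{-1})-G+s(e^\omega\Psi^{-2}-I).$$

By (S3), $\|e^\omega\Psi^{-2}-I\|\le e^{1/8}-1$. Together with $P\succeq sI$, (S4) and (S6), this yields

$$\|Z\|_P\le\tfrac18+\tfrac98(e^{1/8}-1)+(e^{1/8}-1)<\tfrac12.$$

Therefore $M_J$ is invertible, and

$$\|\Omega M_J^{-1}\Omega^{-1}\|\le\frac2s\|\Psi^{-1}\|^2\le\frac{2e^{1/8}}s\le\frac3s.$$

The choice $a=0$ gives the norm bound, and also the entry bound when $x_j=0$. For $x_j\ne0$, choose $a=\gamma x_j/\|x_j\|$ and read off entry $(j,l)$. ∎

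*Proof of Theorem 1 for a single RBF kernel.* For each $l$, let $J_l$ be the index set of Lemma S2. Let $Y$ be the matrix whose $l$th column is $M_{J_l}^{-1}e_l$, extended by zeros. Then $\|Y\|\le\|Y\|_F\le3\sqrt n/s$, and $(MY-I)_{il}=0$ for $i\in J_l$.

For $i\ne j$, since $\|E\|\le\frac12$,

$$|M_{ij}|\le e^{-\|x_i-x_j\|^2/4}\le e^{\gamma^2-\gamma\|x_i-x_j\|}.$$

For $i\notin J_l$, Lemma S2 and the triangle inequality therefore give

$$|(MY)_{il}|\le\frac{3n}s\,e^{\gamma^2-\gamma R}\le4e^{-4\lambda}.$$

It follows that $\|MY-I\|\le4ne^{-4\lambda}\le4e^{-3}<\frac12$. So $M$ is invertible, and $\|M^{-1}\|=\|Y(MY)^{-1}\|\le6\sqrt n/s$. The entrywise bounds also give $\|M\|\le n+2s$. Multiplying by $o^2e^{\zeta_o}$ completes the proof. ∎

## S3 Global Optimization

*Proof of Theorem 2.*

*Step 1: a bounded extension of $L$.* On $\Theta$ we have $\lambda\le CA$. Thus Theorem 1 applies with $r=c/A^3$ on the convex open set

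$$\mathcal U=\{\theta+\zeta:\theta\in\Theta,\ \|\zeta\|_\infty<r\}.$$

The determinant has no zeros in $\mathcal U$. It therefore has a holomorphic logarithm there that is real on $\Theta$. On $\mathcal U$ all singular values of the kernel matrix lie in $[e^{-CA},e^{CA}]$, so $|\operatorname{Re}\log\det K|\le CnA$.

For $\theta\in\Theta$ and $\|\zeta\|_\infty\le r/2$, apply the Borel–Carathéodory inequality to $z\mapsto\log\det K_{\theta+z\zeta}$ on $|z|\le\frac32$. It gives $|\log\det K_{\theta+\zeta}|\le CnA$. Theorem 1 also bounds the quadratic term of (1) by $e^{CA}$. Hence $L$ is holomorphic on $\mathcal U$, and $|L|\le H:=e^{CA}$ within distance $r/2$ of $\Theta$.

*Step 2: interpolation.* Put $\rho=1+r/(2B)$, so that $1/(\rho-1)\le CA^4$. The ellipse with parameter $\rho$ lies within distance $\rho-1$ of $[-1,1]$. After rescaling to a side of $\Theta$, it lies within distance $r/2$ of that side.

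Let $\mathcal I_j$ denote interpolation in coordinate $j$, or the identity if that coordinate is frozen. From

$$L-\mathcal I_1\cdots\mathcal I_pL=\sum_{j=1}^p\mathcal I_1\cdots\mathcal I_{j-1}(L-\mathcal I_jL)$$

we obtain

$$\sup_\Theta|L-\mathcal I_1\cdots\mathcal I_pL|\le\frac{4p\,\Xi^{p-1}H}{\rho-1}\,\rho^{-N}.$$

The logarithm of the fraction is $O(A+p\log\Xi)$, while $\rho^{-N}\le\exp(-cN/A^4)$. Since $1/\varepsilon\le e^A$, the choice $N=\lceil CA^6\rceil$ makes the error at most $\varepsilon/16$.

Clip the evaluations to $[-H,H]$, which cannot increase their errors. These errors change the interpolant by at most $\Xi^p\eta$. Rescale $\Theta$ to a cube with sides $[-1,1]$, and compute the Chebyshev coefficients to $A^{O(1)}$ bits, so that rounding adds at most $\varepsilon/16$. The resulting polynomial satisfies

$$\sup_\Theta|L-q|\le\frac\varepsilon8+\Xi^p\eta.\tag{S7}$$

*Step 3: maximizing $q$.* The polynomial $q$ has total degree at most $pN$. Its monomial coefficients are dyadic rationals with $A^{O(1)}$ bits, and they can be computed in $A^{O(p)}$ bit operations. In particular, $q$ and its gradient are bounded by $2^{A^{O(1)}}$ on the cube.

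By [21], deciding whether a sub-box contains a point with $q\ge t$ costs $A^{O(p)}$ bit operations, provided $t$ and the endpoints have $A^{O(1)}$ bits. First bisect on $t$ until $t\le\max q\le t+\varepsilon/8$. Then repeatedly halve the longest side of the box, keeping a half that contains a point with $q\ge t$. After $A^{O(1)}$ decisions in total, $q$ varies by at most $\varepsilon/8$ on the remaining box.

Its center $\hat\theta$ satisfies $q(\hat\theta)\ge\max q-\varepsilon/4$. Applying (S7) at $\hat\theta$ and at a maximizer of $L$ gives (6). ∎

*Proof of Corollary 1.* Here $A=O(p+\log n)$. One evaluation takes $O(n^2)$ kernel evaluations and a Cholesky factorization. If $p\le\sqrt{\log n}$, then $A^{O(p)}=n^{o(1)}$. Otherwise $A=O(p^2)$, and so $A^{O(p)}=p^{O(p)}$.

For the bit complexity, (S1) shows that it suffices to compute the RBF matrix to $A^{O(1)}$ bits. The determinant and the quadratic form of the rounded matrix can then be computed exactly in polynomial time. ∎

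*Proof of Corollary 2.* Apply the trace estimation bound of Section S1 at each grid point, with failure probability $\delta/(N+1)^p$. By a union bound, (6) holds with $\eta=\varepsilon/(4\Xi^p)+Cv\sqrt{t/\ell}$ with probability at least $1-\delta$. ∎

*Proof of Corollary 3.* By (S1), there is $h=e^{-O(\Lambda)}$ such that entrywise changes of size $h$ alter the log-likelihood by at most $\varepsilon/2$. Write a competing kernel as

$$o^2\psi(t)=\int\exp(-e^zt/2)\,d\mu(z),$$

where $\mu$ is a positive measure on $[-\infty,\infty)$ of mass at most $e^B$. We modify $\mu$ in three steps, with $B'=C\Lambda$ for a sufficiently large $C$.

First, move all mass outside $[-B',B']$ to the nearer endpoint. Entries with $t=0$ do not change. All other entries have $t\in[e^{-B},e^B]$, and they change by at most $e^B\max\{e^{B-B'},\exp(-e^{B'-B}/2)\}\le h/3$.

Second, note that the integrand is bounded by $1$ on $|\operatorname{Im}z|\le\pi/2$, for every $t\ge0$. By Chebyshev interpolation, it is within $e^{-B}h/6$ on $[-B',B']$ of a polynomial of degree $O(\Lambda^2)$. By Carathéodory's theorem, some positive measure on this interval with $O(\Lambda^2)$ atoms has the same moments as $\mu$ up to that degree. Replacing $\mu$ by it changes each entry by at most $h/3$.

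Third, pad with atoms of weight zero to reach a fixed number $O(\Lambda^2)$ of atoms, and raise every weight to at least $e^{-B'}$. This changes each entry by at most $h/3$.

The result belongs to one fixed family of sums of isotropic RBF kernels, with $p=O(\Lambda^2)$, $D\le d$ and hyperparameters in $[-B',B']^p$. The maximum over this family is therefore at least $L^*-\varepsilon/2$. Apply Theorem 2 with accuracy $\varepsilon/2$. ∎

## S4 Lower Bounds

*Proof of Lemma 1.* For each $\beta\ne0$, create $\lfloor|c_\beta|/o^2\rfloor$ pairs of inputs. The two inputs of a pair differ by $(\sqrt{\beta_1},\dots,\sqrt{\beta_d})$ and carry the labels $1$ and $\operatorname{sign}c_\beta$. This uses at most $2m/o^2$ inputs. Add single inputs with label $1$ until there are $n$.

Place the pairs and single inputs along the first axis, at mutual distances at least $4n$. Kernel entries between them are then at most $o^2/n^2$. By (S1), deleting these entries changes $L$ by at most $o^2$.

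After the deletion, a single input contributes

$$L_0=-\tfrac12\Big(\log\big(2\pi(1+o^2)\big)+\frac1{1+o^2}\Big).$$

A pair has off-diagonal entry $o^2t$ with $t=u(\theta)^\beta\in[0,1]$. With $\pm$ the sign of $c_\beta$, it contributes

$$-\log2\pi-\tfrac12\log\big((1+o^2)^2-o^4t^2\big)-\frac1{1+o^2\pm o^2t}=2L_0\pm o^2t+O(o^4).$$

Beyond $L_0$ per input, the pairs for $\beta$ thus contribute $c_\beta u^\beta+O\big(o^2(1+|c_\beta|)\big)$. Summing over $\beta$ proves the bound.

Finally, the kernel is $o^2$-Lipschitz in the difference of its inputs. Rounding all coordinates to precision $1/(2dn^2)$ therefore changes $L$ by at most $o^2$, again by (S1). This makes the construction computable in polynomial time. ∎

Both theorems use the same bump polynomials. The range of each $u_k$ contains $[0.3,0.8]$. For an integer $Q$ and $a\in\{1,\dots,Q\}$, put

$$w_a=0.3+\frac a{2Q},\qquad \varphi_a(u)=\big(1-(u-w_a)^2\big)^{16Q^3}.$$

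On $[0,1]$ these satisfy

$$0\le\varphi_a\le1,\qquad\varphi_a(w_a)=1,\qquad\varphi_a(u)\le e^{-Q}\ \text{ if }|u-w_a|\ge\frac1{4Q}.\tag{S8}$$

The absolute values of the coefficients of $\varphi_a$ sum to at most $5^{16Q^3}$.

*Proof of Theorem 3.* Let $Q$ be large. For $\mathbf a\in\{1,\dots,Q\}^d$, let $q_{\mathbf a}(u)=3\prod_k\varphi_{a_k}(u_k)$. Apply Lemma 1 to each $q_{\mathbf a}$ with a common integer $m=2^{\Theta(dQ^3)}$, with $o^2=2^{-Q}/m$, and with $n=2m/o^2$. Then $\log n=\Theta(dQ^3)$. By (S8), $q_{\mathbf a}(0)\le3e^{-Q}$, so the resulting likelihoods satisfy

$$|L_{\mathbf a}(\theta)-nL_0-q_{\mathbf a}(u(\theta))|\le C2^{-Q}.$$

Define the cell of $\mathbf a$ as the set of $\theta$ with $|u_k(\theta)-w_{a_k}|<1/(4Q)$ for all $k$. The $Q^d$ cells are disjoint. Outside its cell, $L_{\mathbf a}$ is within $C2^{-Q}$ of $nL_0$. Inside, it reaches at least $nL_0+3-C2^{-Q}$. Every $1$-optimal point therefore lies in the cell.

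For small enough $c_d$, the oracle may answer $nL_0$ to every query outside the cell. Choose $\mathbf a$ uniformly at random and fix the random bits of an algorithm that makes at most $k$ queries. Run it with all answers equal to $nL_0$. Its queries and its output meet at most $k+1$ cells, and it fails on every other $\mathbf a$. Its success probability is thus at most $(k+1)/Q^d$. Hence $k\ge\frac23Q^d-1\ge c_d(\log n)^{d/3}$. ∎

*Proof of Theorem 4.* Take a 3-SAT formula with a large number $v$ of variables and $M=O(v^3)$ distinct clauses. Put $b=\lfloor\frac14\log_2v\rfloor$ and $Q=2^b$. Split the variables into $d=\lceil v/b\rceil$ blocks of size $b$, adding dummy variables if needed. Identify the assignments of a block with $\{1,\dots,Q\}$.

A clause involves a set $\mathcal B$ of at most three blocks. Associate with it the polynomial $\sum_{\mathbf a}\prod_{k\in\mathcal B}\varphi_{a_k}(u_k)$, where the sum runs over the assignments of these blocks that satisfy the clause. Let $q$ be $8$ times the sum of these polynomials over all clauses.

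If the formula is satisfiable, then $\max_\theta q(u(\theta))\ge8M$. Conversely, decode any $u$ by rounding each coordinate to a nearest $w_a$. If the decoded assignment violates a clause, then (S8) gives

$$q(u)\le8\big(M-1+MQ^3e^{-Q}\big)\le8M-4.$$

Apply Lemma 1 with $m=2^{O(Q^3)}$ and $o^2=c/m$, where $c$ is small enough that the approximation error is at most $1$. If the formula is satisfiable, every $1$-optimal $\hat\theta$ has $q(u(\hat\theta))\ge8M-3$. It therefore decodes to a satisfying assignment, so an optimizer decides the formula.

The instance can be built for every $n\ge n_0$, where $n_0=2^{O(v^{3/4})}$. It has $p=O(v/\log v)$, so $p\log p=O(v)$. With $n=n_0$, a running time of $p^{o(p)}n^{O(1)}$ would be $2^{o(v)}$, contradicting ETH.

For the second claim, put $g=\min\{f(v),v^{1/4}\}$ and $n=2^{\lceil v/\sqrt g\rceil}$. For large $v$ we have $n\ge\max\{n_0,v\}$. Since $g\to\infty$,

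$$f(n)\frac{\log n}{\log\log n}\ge c\sqrt g\,\frac v{\log v}\ge p.$$

A polynomial-time algorithm for such instances would decide the formula in time $n^{O(1)}=2^{o(v)}$, again contradicting ETH. ∎
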